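# Learning the Influence Factors of Linear Quadratic Deep Structured Teams: Global Convergence of Policy Gradient with Untied Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether policy gradient can solve a linear quadratic deep structured team when the influence factors, and hence the deep states, are unknown. Making the influence factors trainable in the known optimal strategy can fail: there is a model in which this creates a spurious local minimum for every large population. The obstruction disappears when the weights that form the broadcast signals are untied from the weights that distribute them. For a large population, we prove that every second-order stationary point below any prescribed cost level is then globally optimal. One broadcast channel per feature suffices, the coupling may be arbitrarily strong, and the population threshold has the optimal dependence on the number of channels and on the common noise. Gradient descent therefore finds the optimal strategy from almost every initial point. From a pretrained local gain and random weights, it needs $\Theta(\log n)$ iterations for $n$ agents.

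## I. Introduction

Many large networks, such as power grids and markets, consist of similar agents that interact through a few weighted averages. When the weights are known, the control problem reduces to one whose size does not depend on the number of agents. In practice, the weights may be the least known part of the model, since there are as many of them as there are agents.

Deep structured teams [1] formalize such systems. The weights are called influence factors, and the weighted averages of the states are called deep states. Fathi, Arabneydi and Aghdam [2] study the global convergence of policy gradient for these teams, building on the gradient domination of Fazel et al. [3]. Even their model-free algorithms use the influence factors, both to form the deep states and to compute the actions. The coupling directions are likewise given in policy gradient for mean-field control [4], in graphon control [5], and in regret minimization for network-coupled subsystems [6]. We ask whether policy gradient can learn them.

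This amounts to optimizing a shared local gain together with a factorized low-rank correction, a controller structure related to that of [7]. Existing landscape results do not cover it. De Oliveira, Siami and Sontag [8] prove almost-everywhere convergence for two-layer factorizations of an LQR gain, but their hidden layer imposes no rank constraint, which here would require a width proportional to $n$. Belabbas [9] proves uniqueness of the local optimum in sensor and actuator design for stable plants with small gain. General results on low-rank optimization [10] require a well-conditioned loss. For dynamic controllers, Zheng and Tang [11] exclude spurious local minima at full order and exhibit them at reduced order.

We show that untied weights give a benign landscape at the smallest possible width, with no restriction on gain or conditioning, once the population is large (Theorem 1). Gradient domination fails in this setting, because there are saddle points. We use instead a bound on the gradient in the deep modes by the cost of cross-talk from the local modes. Global convergence (Theorem 2) and a sharp iteration count (Theorem 3) follow. Two examples show that neither the untying nor the population threshold can be removed.

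Section II states the two problems, and Sections III and IV solve them. Section V contains the examples, Section VI discusses implementation, and Section VII concludes.

## II. Problem Formulation

Throughout, $|\cdot|$ is the Frobenius norm and $\otimes$ is the Kronecker product. A point is *second-order stationary* if the gradient vanishes and the Hessian is positive semi-definite. A local minimum is *spurious* if it is not global.

### A. Model

We use the risk-neutral model of [2] with one sub-population. Agent $i\in\{1,\dots,n\}$ has state $x^i_t\in\mathbb R^d$ and action $u^i_t\in\mathbb R^m$. The influence factors of the $f$ features form a matrix $\alpha\in\mathbb R^{n\times f}$ with $\alpha^\top\alpha=nI$. Put $a=\alpha/\sqrt n$ and $\Pi=I-aa^\top$. In stacked form, the dynamics are

$$x_{t+1}=\mathbf Ax_t+\mathbf Bu_t+w_t,\qquad \mathbf A=\Pi\otimes A+(a\otimes I)\bar A(a\otimes I)^\top, \tag{1}$$

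and the sum of the agents' per-step costs is $x_t^\top\mathbf Qx_t+u_t^\top\mathbf Ru_t$. The matrices $\mathbf B,\mathbf Q,\mathbf R$ are built from $(B,\bar B)$, $(Q,\bar Q)$, $(R,\bar R)$ in the same way as $\mathbf A$.

The noise is i.i.d., Gaussian and centred, with covariance $(\Pi+\sigma^2aa^\top)\otimes W$, where $\sigma\ge1$. The model of [2] has $\sigma=1$. The value $\sigma^2=1+n$ adds a common shock of order one per agent along each feature.

**Assumption 1.** The matrices $Q,R,\bar Q,\bar R,W$ are positive definite, and $(A,B)$ and $(\bar A,\bar B)$ are stabilizable. These nine matrices, called the *model data*, do not depend on $n$.

This assumption is in force throughout. For a unit vector $e\in\mathbb R^n$, write $x^e=\sum_ie_ix^i$, and similarly for other stacked signals. The model splits as in the gauge transformation of [1]:

- A unit vector $\nu\perp\operatorname{range}a$ is a *local mode*. It is a copy of the system $(A,B,Q,R,W)$. Let $J_0(\theta)$ be its average cost under the gain $\theta$, with minimum $J_0^*$ at $\theta^*$.
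- The *deep modes* $\bar x=(a\otimes I)^\top x$ form the system $(\bar A,\bar B,\bar Q,\bar R,\sigma^2I\otimes W)$. Let $\sigma^2\bar J(\bar\theta)$ be its average cost, with minimum $\sigma^2\bar J^*$ at $\bar\theta^*$.

Let $J(K)$ be the long-run average total cost under $u=Kx$, so that $J/n$ is the team cost of [2]. Its minimum $J^*$ is attained at

$$K^*=I\otimes\theta^*+(a\otimes I)(\bar\theta^*-I\otimes\theta^*)(a\otimes I)^\top. \tag{2}$$

We use the following standard facts [3], [12]. For a stabilizable problem with positive definite stage cost and noise covariance, the cost is real analytic on the stabilizing gains and has compact sublevel sets. The optimal gain is the only stationary point, the Hessian there is positive definite, and this gain depends smoothly on the data. Moreover, there is a constant $C$ such that every stabilizing $\theta$ satisfies

$$C^{-1}|\theta-\theta^*|^2\le J_0(\theta)-J_0^*\le C|\nabla J_0(\theta)|^2. \tag{3}$$

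### B. Problem statement

The *tied* strategy replaces $\theta^*$, $\bar\theta^*$ and $a$ in (2) by trainable parameters. The *untied* strategy with $r\ge f$ channels is

$$u^i_t=\theta x^i_t+\sum_{j=1}^r\beta^{i,j}y^j_t,\qquad y^j_t=\sum_{l=1}^n\gamma^{j,l}x^l_t, \tag{4}$$

where $\beta^{i,j}\in\mathbb R$ and $\gamma^{j,l}\in\mathbb R^{m\times d}$. Its gain is $K=I\otimes\theta+(\beta\otimes I)\Gamma$, where $\Gamma=[\gamma^{j,l}]$. We write $J(\theta,\beta,\Gamma)$ for its cost and consider only stabilizing parameters. A hat denotes the rearrangement of each block of $m$ rows into a single row, so that $(\beta\otimes I)\Gamma$ becomes $\beta\hat\Gamma$.

**Problem 1.** Determine when every second-order stationary point of $J(\theta,\beta,\Gamma)$ is optimal.

**Problem 2.** Determine whether, and how fast, the following algorithm reaches $J^*$:

$$\theta_{k+1}=\theta_k-\frac\eta n\nabla_\theta J,\qquad(\beta_{k+1},\Gamma_{k+1})=(\beta_k,\Gamma_k)-\eta\nabla_{(\beta,\Gamma)}J. \tag{5}$$

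**Remark 1.** Call the features *active* if the $f$ block rows of $\bar\theta^*-I\otimes\theta^*$ are linearly independent. Suppose $n>f+r$ and $K=K^*$. A mode orthogonal to both $a$ and $\beta$ shows that $\theta=\theta^*$. For active features, (2) then gives $\operatorname{range}\beta\supseteq\operatorname{range}\alpha$. Thus $f$ channels are necessary, and when $r=f$, any optimal $\beta$ determines the influence factors up to a rotation of the features.

## III. Main Results for Problem 1

We work with stationary processes $\xi_t=\sum_{s\ge1}M_sw_{t-s}$, where $\sum_s|M_s|^2<\infty$. They carry the inner product $\langle\xi,\xi'\rangle=\mathbb E[\xi_t^\top\xi'_t]$ and its norm $\|\cdot\|$. For pairs $z=(x,u)$ of such processes, put
$$\langle z,z'\rangle_c=\langle x,\mathbf Qx'\rangle+\langle u,\mathbf Ru'\rangle.$$
A pair is a *trajectory* if it satisfies (1), and a *variation* if it satisfies (1) without the noise term.

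Let $z=(x,u)$ and $z^*$ be the trajectories of $K$ and $K^*$, so that $J(K)=\|z\|_c^2$. Define
$$F=\mathbf A+\mathbf BK,\qquad P=\mathbf Q+K^\top\mathbf RK+F^\top PF,\qquad g=(\mathbf RK+\mathbf B^\top PF)x.$$
The policy gradient formula [3] reads $\nabla J(K)=2\mathbb E[g_tx_t^\top]$.

**Lemma 1.** Every variation $\tilde z$ satisfies $\langle z,\tilde z\rangle_c=\langle g,\tilde u-K\tilde x\rangle$ and $\langle z^*,\tilde z\rangle_c=0$.

*Proof.* Put $\delta=\tilde u-K\tilde x$. The vector $\tilde x_{t+1}=F\tilde x_t+\mathbf B\delta_t$ is independent of $w_t$. Stationarity therefore gives $\langle x,P\tilde x\rangle=\langle Fx,P(F\tilde x+\mathbf B\delta)\rangle$. Hence
$$\langle x,(\mathbf Q+K^\top\mathbf RK)\tilde x\rangle=\langle\mathbf B^\top PFx,\delta\rangle.$$
Adding $\langle\mathbf RKx,\delta\rangle$ proves the first identity. The second is the case $K=K^*$, for which $g=0$. ∎

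For the rest of this section, fix a level $c$ and assume $J_0(\theta)\le c$. Constants $C$ depend only on $c$ and the model data. Put $\Delta=(J_0(\theta)-J_0^*)^{1/2}$.

The *correction* of a pair $(x,u)$ is $u-(I\otimes\theta)x$. Let $v=(\beta\otimes I)y$ and $v^*$ be the corrections of $z$ and $z^*$. For a local mode $\nu$, let $z_\nu[\xi]$ be the variation supported on that mode with correction $\nu\otimes\xi$. Define an operator $\mathcal T$ and a norm $\|\cdot\|_*$ by
$$\langle\xi,\mathcal T\xi'\rangle=\langle z_\nu[\xi],z_\nu[\xi']\rangle_c,\qquad\|\xi\|_*^2=\langle\xi,\mathcal T^{-1}\xi\rangle.$$
Since $\theta$ lies in a compact set of stabilizing gains, $C^{-1}I\le\mathcal T\le CI$. By Lemma 1, a trajectory whose correction in mode $\nu$ is $\xi$ has, in that mode, the cost

$$J_0^*+\langle\xi-v^{*\nu},\mathcal T(\xi-v^{*\nu})\rangle. \tag{6}$$

Taking $\xi=0$ gives $\langle v^{*\nu},\mathcal Tv^{*\nu}\rangle=\Delta^2$.

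Let $\pi_\nu$ and $\bar\pi$ retain the part of a process driven by $w^\nu$ and by $\bar w$, respectively. They are orthogonal projections for both inner products, and they map variations to variations. Finally, put $\bar P=(a\otimes I)^\top P(a\otimes I)$.

**Lemma 2.** Suppose that $\nabla_{(\beta,\Gamma)}J=0$.

(i) We have $(\beta^\top\otimes I)g=0$, and $\langle g^e,y^j\rangle=0$ for all $e$ and $j$. Moreover, $z$ has the least cost among trajectories whose correction takes values in $\operatorname{range}(\beta\otimes I)$.

(ii) For each local mode $\nu$, we have $g^\nu=\mathcal T(v^\nu-v^{*\nu})$. The cost of this mode exceeds $J_0^*$ by
$$\|g^\nu\|_*^2=-\langle g^\nu,v^{*\nu}\rangle=\|\pi_\nu(z-z^*)\|_c^2\le\Delta^2.$$

(iii) The cost of the deep modes and the number $\sigma^2\operatorname{tr}(\bar P(I\otimes W))$ both equal $\sigma^2\bar J^*-\langle\bar g,\bar v^*\rangle$.

*Proof.* The two equations in (i) are the conditions $\nabla_\Gamma J=0$ and $\nabla_\beta J=0$, because $x_t$ has positive definite covariance. By the first of them, Lemma 1 becomes

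$$\langle z,\tilde z\rangle_c=\langle z-z^*,\tilde z\rangle_c=\langle g,\tilde v\rangle, \tag{7}$$

where $\tilde v$ is the correction of $\tilde z$. This vanishes when $\tilde v$ takes values in $\operatorname{range}(\beta\otimes I)$, which completes (i).

For $\pi\in\{\pi_\nu,\bar\pi,I\}$, take $\tilde z=\pi(z-z^*)$ in (7). Since $\langle g,\pi v\rangle=0$,

$$\|\pi(z-z^*)\|_c^2=-\langle g,\pi v^*\rangle. \tag{8}$$

The $\nu$-component of $z-z^*$ is $z_\nu[v^\nu-v^{*\nu}]$. Taking $\tilde z=z_\nu[\xi]$ in (7) therefore gives the formula for $g^\nu$, and (6) shows that the excess cost is $\|g^\nu\|_*^2$. The process $v^\nu$ is a linear combination of the $y^j$, so $\langle g^\nu,v^\nu\rangle=0$. Hence
$$\|g^\nu\|_*^2=-\langle g^\nu,v^{*\nu}\rangle\le\Delta\|g^\nu\|_*.$$
Equation (8) with $\pi_\nu v^*=\nu\otimes v^{*\nu}$ completes (ii).

With $\pi=I$, equation (8) says that $J-J^*=-\langle g,v^*\rangle$. Subtracting the local excess costs in (ii) gives the first claim of (iii). The second follows from (8) with $\pi=\bar\pi$, because
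$$\sigma^2\operatorname{tr}(\bar P(I\otimes W))=\|\bar\pi z\|_c^2=\sigma^2\bar J^*+\|\bar\pi(z-z^*)\|_c^2.\qquad∎$$

The next lemma is the main step. It assumes no bound on the cost of the deep modes, and $\theta$ need not stabilize them.

**Lemma 3.** Let $n\ge f+r$, and let $(\beta,\Gamma)$ be second-order stationary for $J(\theta,\cdot,\cdot)$. Then
$$\|\bar g\|\le C\Delta,\qquad\|\bar x\|\le C\sigma.$$
If $\operatorname{rank}\beta<r$ or $\theta=\theta^*$, then $K=K^*$.

*Proof.* *Step 1: deficient rank.* This step is the usual argument for factorized problems [13]. Let $\beta e=0$ with $|e|=1$, and take arbitrary vectors $b,h$. Along $(\beta+tbe^\top,\hat\Gamma+t'eh^\top)$, the product $\beta\hat\Gamma$ changes by $tbe^\top\hat\Gamma+tt'bh^\top$. The second derivative of $J$ in $t'$ vanishes at the origin. As the Hessian is positive semi-definite, the mixed derivative $b^\top\widehat{\nabla J(K)}h$ vanishes too. Thus $K=K^*$, and the bounds hold.

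*Step 2: cross-talk.* Now let $\beta$ have full rank. Choose principal vectors $a_1,\dots,a_f$ of $\operatorname{range}a$ and $b_1,\dots,b_r$ of $\operatorname{range}\beta$. Then
$$b_j=\cos\varphi_j\,a_j+\sin\varphi_j\,\nu_j\qquad(j\le f),$$
where $\nu_1,\dots,\nu_f,b_{f+1},\dots,b_r$ are orthonormal local modes. When $\varphi_j=0$, the vector $\nu_j$ is chosen to complete this family. The substitution $(\beta,\hat\Gamma)\mapsto(\beta T,T^{-1}\hat\Gamma)$ preserves $J$, so we may assume $\beta=[b_1,\dots,b_r]$.

Fix $j\le f$, and write $\nu=\nu_j$, $\varphi=\varphi_j$ and $\xi^*=v^{*\nu}$. Let $z_a[\xi]$ be the variation with $\tilde u-K\tilde x=a_j\otimes\xi$. We claim that

$$\|g^{a_j}\|_*^2\le\Lambda:=\|z_a[\xi^*]\|_c^2. \tag{9}$$

Here $\Lambda$ is the cost of leaking the ideal correction of a local mode into a deep mode.

If $\varphi=0$, then $g^{a_j}=0$ by Lemma 2(i).

If $0<\varphi<\pi/2$, then $g^{a_j}=-\tan\varphi\,g^\nu$. The variation $z_a[\xi^*]$ is driven by $w^\nu$ alone. Lemmas 1 and 2(ii) give
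$$\tan\varphi\,\|g^\nu\|_*^2=\langle g^{a_j},\xi^*\rangle=\langle\pi_\nu(z-z^*),z_a[\xi^*]\rangle_c\le\|g^\nu\|_*\sqrt\Lambda,$$
which proves (9).

If $\varphi=\pi/2$, then $b_j=\nu$ and $g^\nu=0$. Hence $y^j=v^\nu=\xi^*=(\theta^*-\theta)x^\nu$. Since $x_t$ has positive definite covariance, the $j$th block row of $\Gamma$ is $\nu^\top\otimes(\theta^*-\theta)$. Mode $\nu$ is therefore autonomous under $K$, and $z_a[\cdot]$ has no $\nu$-component.

Let $\beta(t)$ be $\beta$ with its $j$th column replaced by $\nu+ta_j$. For any $\xi$, consider the trajectory
$$z(t)=z+t\,z_a[\xi^*+t\xi]+t\,z_\nu[\xi].$$
Its correction is $(\nu+ta_j)\otimes(\xi^*+t\xi)$ plus terms along the $b_l$ with $l\ne j$. It thus takes values in $\operatorname{range}(\beta(t)\otimes I)$.

Let $\Gamma(t)$ be the optimal gain of the linear quadratic problem with input $y$, for fixed $\theta$ and $\beta(t)$. It is smooth near $t=0$, and $\Gamma(0)=\Gamma$. The least-cost property in Lemma 2(i) uses only $\nabla_\Gamma J=0$, so it applies to $\Gamma(t)$. Since $\langle g^{a_j},\xi^*\rangle=\langle g^{a_j},y^j\rangle=0$, we obtain
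$$J(\theta,\beta(t),\Gamma(t))\le\|z(t)\|_c^2=J+t^2\big(\Lambda+2\langle g^{a_j},\xi\rangle+\langle\xi,\mathcal T\xi\rangle\big)+O(t^3).$$
Second-order stationarity makes the coefficient of $t^2$ nonnegative. Taking $\xi=-\mathcal T^{-1}g^{a_j}$ proves (9).

*Step 3: closing the bound.* We have
$$\xi^*_t=\sum_{s\ge1}(\theta^*-\theta)(A+B\theta^*)^{s-1}w^\nu_{t-s}.$$
Each summand is white noise. For a white input $\xi$, the cost $\|z_a[\xi]\|_c^2$ equals $\langle a_j\otimes\xi,(\mathbf R+\mathbf B^\top P\mathbf B)(a_j\otimes\xi)\rangle$, which is at most $C(1+|\bar P|)\|\xi\|^2$. The triangle inequality, (3) and (9) yield
$$\|\bar g\|^2\le C(1+|\bar P|)\Delta^2.$$
On the other hand, $\|\bar v^*\|\le C\sigma$, so Lemma 2(iii) gives $|\bar P|\le C(1+\|\bar g\|)$. Since $\Delta^2\le c$, these two inequalities imply first $\|\bar g\|\le C$ and then $\|\bar g\|\le C\Delta$. Lemma 2(iii) now bounds the cost of the deep modes by $C\sigma^2$, so $\|\bar x\|\le C\sigma$.

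If $\theta=\theta^*$, then $\Delta=0$. Both $\bar g$ and all the $g^\nu$ vanish, and hence $K=K^*$. ∎

**Theorem 1.** For every $c$ there is an $N(c)$, depending only on $c$ and the model data, with the following property. If $r\ge f$ and
$$n\ge f+r+N(c)\,\sigma,$$
then every second-order stationary point of $J(\theta,\beta,\Gamma)$ with $J_0(\theta)\le c$ satisfies $K=K^*$.

*Proof.* By Lemma 3, we may assume that $\beta$ has full rank. For any orthonormal basis of $\mathbb R^n$,
$$0=\nabla_\theta J=2\sum_e\mathbb E[g^e_t(x^e_t)^\top].$$
Use the vectors $a_j,\nu_j$ for $j\le f$, the vectors $b_j$ for $j>f$, and $n-f-r$ further local modes.

The $b_j$ contribute zero by Lemma 2(i). Each further mode has $v^e=0$, so it runs under $\theta$ and has $g^e=-\mathcal Tv^{*e}$. By (6), the derivative of $J_0$ in a direction $\theta'$ is $2\langle g^e,\theta'x^e\rangle$. Each such mode therefore contributes $\nabla J_0(\theta)$.

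Lemma 2(ii) gives $\|g^{\nu_j}\|\le C\Delta$ and $\|x^{\nu_j}\|\le C$. Together with Lemma 3, this yields
$$(n-f-r)|\nabla J_0(\theta)|\le2\|\bar g\|\|\bar x\|+2\sum_{j\le f}\|g^{\nu_j}\|\|x^{\nu_j}\|\le C\sigma\Delta.$$
By (3), $\Delta\le C|\nabla J_0(\theta)|$. For $N(c)$ large enough, this forces $\theta=\theta^*$, and Lemma 3 gives $K=K^*$. ∎

**Remark 2.** The threshold does not depend on $\alpha$. For fixed $r$, it holds for all large $n$ even when $\sigma^2=1+n$. In that case the deep modes carry a non-vanishing share of the cost per agent.

## IV. Main Results for Problem 2

We first record a uniform form of two known arguments: finite length from the Łojasiewicz inequality [14], and thinness of the set of points that linger near a saddle [15]. The Łojasiewicz inequality states that a real analytic $L$ satisfies $|L-L(\omega_0)|^\vartheta\le C|\nabla L|$ near any point $\omega_0$, for some $\vartheta\in[1/2,1)$.

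**Lemma 4.** Let $L$ be real analytic on an open set containing a compact neighbourhood $\Omega^+$ of a compact set $\Omega\subset\mathbb R^p$. Let $\eta$ be sufficiently small, depending on $L$, $\Omega$ and $\Omega^+$. For each compact $\Omega'\subset\Omega$ containing no second-order stationary point of $L$, there are positive constants $s_0,\ell,\rho,\kappa,C$ with the following property. If $\|\tilde L-L\|_{C^2(\Omega^+)}\le s\le s_0$ and $\Phi=\mathrm{id}-\eta\nabla\tilde L$, then:

(a) On $\Omega$, the map $\Phi$ is injective, $\det D\Phi\ge2^{-p}$, and $\tilde L\circ\Phi\le\tilde L-\frac\eta2|\nabla\tilde L|^2$.

(b) An orbit that stays in $\Omega$ has length at most $\ell$ during its first $s^{-1/2}$ steps (during all steps if $s=0$).

(c) The set $S_T=\{\omega\in\Omega':|\Phi^k\omega-\omega|\le\rho\text{ for all }k\le T\}$ has volume at most $Ce^{-\kappa T}$.

*Proof.* (a) This follows from the bounds on the gradient and Hessian. For injectivity, two points with the same image are $O(\eta)$ apart, and $\eta\nabla\tilde L$ is a contraction on the segment between them.

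(b) By compactness, there are a finite set $\mathcal V$ and a $\vartheta\in[1/2,1)$ such that $\operatorname{dist}(L,\mathcal V)^\vartheta\le C|\nabla L|$ on $\Omega$. The same holds for $\tilde L$, with a larger $C$, wherever $|\nabla\tilde L|\ge\sqrt s$. The steps with a smaller gradient have total length at most $\eta$.

Among the other steps, consider those with $G/2<|\nabla\tilde L|\le G$. Each starts at a value within $CG^{1/\vartheta}$ of $\mathcal V$ and lowers $\tilde L$ by at least $\eta G^2/8$. There are thus at most $C(1+G^{1/\vartheta-2})$ of them, with total length at most $C(G+G^{1/\vartheta-1})$. Summing over the dyadic values $G\le2\max_\Omega|\nabla\tilde L|$ gives (b).

(c) It suffices to find, around each $\omega_0\in\Omega'$, a ball such that the points whose first $T$ iterates stay in it have exponentially small volume. We then cover $\Omega'$ by finitely many of the concentric balls of half the radius, and let $\rho$ be the least half-radius.

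If $\nabla L(\omega_0)\ne0$, all orbits leave a small ball in bounded time. Otherwise, $I-\eta\nabla^2L(\omega_0)$ has a nonzero spectral subspace $E^+$ with eigenvalues at least $1+3\mu$, for some $\mu>0$, and its other eigenvalues lie in $[0,1]$. Choose the ball and $s_0$ so that $D\Phi$ stays within $\mu/2$ of this matrix.

Suppose the difference of two points in the ball has components $\delta^+\in E^+$ and $\delta^-\perp E^+$, with $|\delta^-|\le|\delta^+|$. After one step, these components have norms at least $(1+2\mu)|\delta^+|$ and at most $(1+\mu)|\delta^+|$, respectively. Every section of the staying set parallel to $E^+$ therefore has diameter $O((1+2\mu)^{-T})$. Fubini's theorem completes the proof. ∎

**Theorem 2.** Let $r\ge f$ and $n\ge2(f+r)+N(2c)\sigma$. Let $\Omega_0$ be a compact set of stabilizing parameters with team cost $J/n\le c$. For every sufficiently small $\eta$ and almost every initial point in $\Omega_0$, the iterates (5) remain stabilizing and converge to a point with $K=K^*$.

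*Proof.* In the coordinates $(\sqrt n\,\theta,\beta,\Gamma)$, algorithm (5) is ordinary gradient descent. As in [16], we track the imbalance $D=\beta^\top\beta-\hat\Gamma\hat\Gamma^\top$. Choose $b>\max_{\Omega_0}|D|$, and put $\Omega=\{J\le cn,\ |D|\le b\}$.

At least $n-f-r$ orthonormal local modes are orthogonal to $\beta$ and run under $\theta$. Hence

$$J\ge(n-f-r)J_0(\theta), \tag{10}$$

and $J_0(\theta)\le2c$ on $\Omega$. Both $\theta$ and $K$ thus range over compact sets of stabilizing gains. The identity
$$|\beta^\top\beta|^2+|\hat\Gamma\hat\Gamma^\top|^2=|D|^2+2|\beta\hat\Gamma|^2$$
then shows that $\Omega$ is compact.

In the update of $D$, the terms linear in $\eta$ cancel. While the iterates lie in $\Omega$, Lemma 4(a) gives
$$|D_{k+1}-D_k|\le\eta^2|\nabla_{(\beta,\Gamma)}J|^2\le2\eta(J_k-J_{k+1}).$$
By induction, the orbit stays in $\Omega$ when $\eta$ is small. By Lemma 4(b) with $s=0$, it converges.

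By Theorem 1, the set $\Omega'=\Omega\cap\{J\ge J^*+1/i\}$ contains no second-order stationary point, for any integer $i\ge1$. An orbit whose limit lies in $\Omega'$ eventually enters $\bigcap_TS_T$, which is null by Lemma 4(c). By Lemma 4(a), its iterated preimages are null. Taking the union over $i$ proves the theorem. ∎

Almost-sure avoidance of strict saddles is a general phenomenon [17], but it gives no rate, and escape can take time exponential in the dimension [18]. Here, symmetry confines the orbit to a space of fixed dimension.

**Theorem 3.** Let $\sigma=1$ and $r=f$. Suppose that the features are active and that $I\otimes\theta^*$ stabilizes $(\bar A,\bar B)$. Let $|\theta^\circ-\theta^*|\le n^{-1/2}$, and initialize (5) by adding independent $\mathcal N(0,\varrho^2/n)$ variables to all entries of $(\theta^\circ,0,0)$.

There are $\varrho_0,\varepsilon_0>0$ with the following property. For $0<\varrho\le\varrho_0$, $\delta>0$, and every sufficiently small $\eta$ independent of $n$, there is a constant $C$ such that, for all large $n$, with probability at least $1-\delta$,
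$$C^{-1}\log n\le\min\{k:J_k-J^*\le\varepsilon\}\le C\log(n/\varepsilon)\qquad\text{for all }\varepsilon\in(0,\varepsilon_0].$$

*Proof.* *Step 1: reduction.* Put the weights $\beta^{i,j},\gamma^{j,i}$ of agent $i$ in the $i$th row of a matrix $Z\in\mathbb R^{n\times q}$, where $q=f(1+md)$. The cost is invariant under $Z\mapsto OZ$ for every orthogonal $O$ with $Oa=\pm a$.

Let the columns of $U$ be a uniformly chosen orthonormal basis of $\operatorname{range}(\Pi Z_0)$. Applying the invariance to the reflection that fixes $\operatorname{range}[a,U]$ shows that $Z_k=aX_k+UY_k$ for all $k$. Write $s=n^{-1/2}$ and $\theta=\theta^*+s\zeta$. Then (5) is gradient descent in $\chi=(\zeta,X,Y)\in\mathbb R^p$, with $p$ independent of $n$, on
$$L_s(\chi)=(s^{-2}-f-q)\big(J_0(\theta^*+s\zeta)-J_0^*\big)+H(\theta^*+s\zeta,X,Y).$$
Here $H$ is the excess cost of the team with $f+q$ agents, and $L_s=J-J^*$.

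This function extends analytically to $s=0$, with
$$L_0=\tfrac12\nabla^2J_0(\theta^*)[\zeta,\zeta]+H(\theta^*,X,Y).$$
By Lemma 3, $L_0$ vanishes at each of its second-order stationary points.

*Step 2: confinement.* The variable $\zeta_0$ is Gaussian with bounded mean and fixed covariance, and $Y_0^\top Y_0\to\varrho^2I$ in probability. The point $(\theta^*,0,0)$ is stabilizing. For small $\varrho$, there is therefore a fixed compact set $\Omega_0$ in the domain of $L_0$ such that $\chi_0\in\Omega_0$ and $|X_0|\le n^{-1/3}$ with probability at least $1-\delta/2$. We work on this event.

Choose $b$ such that $L_s\le b$ and $|D|\le b-1$ on $\Omega_0$ for all small $s$. On the set $\{L_s\le b,\ |D|\le b\}$, inequality (3) bounds $\zeta$. The argument following (10), applied to $H$, confines $(\theta,X,Y)$ to a compact set of stabilizing parameters. Since $\theta-\theta^*=O(s)$, these sets lie, for all small $s$, in one compact subset $\Omega$ of the domain of $L_0$.

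Near $\Omega$, we have $\|L_s-L_0\|_{C^3}=O(s)$. As in Theorem 2, the orbit stays in $\Omega$ for a small $\eta$ independent of $n$.

*Step 3: the final phase.* The zero set of every $L_s$ is given by $\zeta=0$ and a fixed value of $\beta\hat\Gamma$. This value has rank $f$ because the features are active. The zero set is thus a manifold, whose tangent vectors are $(0,\beta T,-T\hat\Gamma)$ with $T\in\mathbb R^{f\times f}$. These vectors form exactly the kernel of the differential of $(\zeta,\beta\hat\Gamma)$.

The Hessians of $J_0$ at $\theta^*$ and of the reduced team's cost at its optimal gain are positive definite. Hence $\nabla^2L_s$ is positive definite in the normal directions, uniformly for small $s$. It follows that $|\nabla L_s|^2\ge L_s/C$ on $\Omega\cap\{L_s\le\varepsilon_1\}$, for some $\varepsilon_1>0$. Below this level, Lemma 4(a) gives geometric decay at a rate independent of $n$.

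*Step 4: passing the saddles.* The density of $\chi_0$ is at most $n^C$. This is clear for the independent Gaussian parts $\zeta_0$ and $X_0$. By the Wishart law, the density of $Y_0$ is proportional to
$$|\det Y|^{n-f-q}\exp\!\big(-n|Y|^2/2\varrho^2\big).$$
Its logarithm varies by $O(1)$ on the ball of radius $1/n$ about the maximizer $\varrho\sqrt{1-(f+q)/n}\,I$. This density is therefore $O(n^{q^2})$.

Apply Lemma 4 with $L=L_0$, $\tilde L=L_s$ and $\Omega'=\Omega\cap\{L_0\ge\varepsilon_1/2\}$. Parts (a) and (c) give
$$\mathbb P(\chi_0\in\Omega_0,\ \chi_k\in S_T)\le Cn^C2^{pk}e^{-\kappa T}.$$
Take $T_k=\lceil C_1(k+\log n)\rceil$ with $C_1$ large. The sum of these probabilities over $k$ is then $o(1)$.

Outside this exceptional event, whenever $L_s(\chi_k)>\varepsilon_1$, the orbit moves farther than $\rho$ from $\chi_k$ by time $k+T_k$. If this happened $\lfloor\ell/\rho\rfloor+1$ times in succession from $k=0$, the orbit would have length greater than $\ell$ within $O(\log n)$ steps. This contradicts Lemma 4(b), which covers a number of steps of order $n^{1/4}$. The level $\varepsilon_1$ is thus reached in $O(\log n)$ steps, and Step 3 gives the upper bound.

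*Step 5: the lower bound.* The function $L_s$ is even in $X$, so $|\nabla_XL_s|\le C|X|$ on $\Omega$. Hence $|X_k|\le(1+C\eta)^kn^{-1/3}$, which is at most $n^{-1/6}$ for $k$ up to a small multiple of $\log n$.

At $X=0$, the deep modes run under $I\otimes\theta$. For these $k$, it follows that
$$L_s(\chi_k)\ge\bar J(I\otimes\theta^*)-\bar J^*-o(1).$$
The constant on the right is positive because the features are active. Take $\varepsilon_0$ to be half of it. ∎

**Remark 3.** By [3], a suitable $\theta^\circ$ is obtained in $O(\log n)$ policy gradient steps on one isolated agent. The stability hypothesis holds whenever the agents are coupled only through the cost, as in both examples of [2].

## V. Examples

**Example 1 (tied weights).** *There are model data with $f=m=\sigma=1$ and $d=3$ for which the tied strategy has a spurious local minimum for every large $n$.*

The tied gain is $K=I\otimes\theta+bb^\top\otimes\kappa$, where $|b|=1$ and $\kappa\in\mathbb R^{1\times3}$. Let $A(x_1,x_2,x_3)^\top=(0,x_1,x_2)^\top$, $B=e_1$, $Q=I$ and $R=1$. The Riccati solution is $\operatorname{diag}(3,2,1)$, and $\theta^*=0$. Put $p=(2.7,-2.43,0.729)^\top$ and
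$$\bar A=\delta e_1p^\top,\quad\bar B=-\delta^2e_1,\quad\bar Q=\delta^{-5}I,\quad\bar R=1,\quad W=\frac{pp^\top}{|p|^4}+M\Big(I-\frac{pp^\top}{|p|^2}\Big).$$
We will choose $M$ large and then $\delta$ small.

For $0<|a^\top b|<1$, write $b=\pm(a+t\nu)/\sqrt{1+t^2}$, with $\nu$ a local mode and $t>0$. Set
$$\tau=t^2/\delta,\qquad h^\top=\delta\kappa/(1+t^2),\qquad\xi=tx^\nu,\qquad y=h^\top(x^a+\xi).$$
Writing a subscript $+$ for the next time step, the modes $a$ and $\nu$ obey
$$x^a_+=\delta e_1(p^\top x^a-\delta\theta x^a-y)+w^a,\qquad\xi_+=(A+B\theta)\xi+\tau By+\sqrt{\delta\tau}\,w^\nu.$$
Consequently, $J=(n-2)J_0(\theta)+\delta^{-5}\operatorname{tr}W+\delta^{-3}H_\delta(\theta,h,\tau)$, where
$$H_\delta=\mathbb E(p^\top x^a-\delta\theta x^a-y)^2+\delta\,\mathbb E(\delta\theta x^a+y)^2+\frac{\delta^2}\tau\mathbb E\big[|\xi|^2+(\theta\xi+\tau y)^2\big].$$
This expression is continuous up to $\delta=0$ wherever the displayed recursion is stable.

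At $\delta=0$ and $\theta=0$, the process $x^a$ is white and $y$ is an autoregression with coefficient vector $\tau h$. Let $\psi(\cdot)\ge1$ be the variance of a third-order autoregression with unit innovations, with $\psi=\infty$ in the unstable case. Its sublevel sets are compact. Writing $h=\lambda p+h_\perp$ with $h_\perp\perp p$, we get
$$H_0(0,h,\tau)=1-2\lambda+(\lambda^2+M|h_\perp|^2)\,\psi(\tau h).$$

The vector $p$ has characteristic polynomial $(z-0.9)^3$, so $\psi_1:=\psi(p)$ is finite. The vector $2p$ is unstable, because its roots have product $1.458$. So is $0.8p$, because its roots have product $0.5832$ and one of them lies in $(0.55,0.57)$. Define
$$\mathcal N=\{(h,\tau):\tau>0,\ 0.8\le\tau\lambda\le2,\ H_0(0,h,\tau)\le1-1/(2\psi_1)\}.$$
On $\mathcal N$, the formula for $H_0$ gives
$$\frac1{4\psi_1}\le\lambda\le2,\qquad M|h_\perp|^2\le1,\qquad0.4\le\tau\le8\psi_1,\qquad\psi(\tau h)\le8\psi_1.$$
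Thus $\mathcal N$ is compact, and $|\tau h-\tau\lambda p|\le8\psi_1M^{-1/2}$ on it. For large $M$, this excludes $\tau\lambda\in\{0.8,2\}$. Hence $H_0=1-1/(2\psi_1)$ on $\partial\mathcal N$, whereas $H_0=1-1/\psi_1$ at the point $(p/\psi_1,\psi_1)\in\mathcal N$.

Fix $\delta,\rho>0$ so small that, on $\{|\theta|\le\rho\}\times\mathcal N$, the closed loop is stable and
$$|H_\delta(\theta,h,\tau)-H_0(0,h,\tau)|<1/(4\psi_1).$$
Then $J$ exceeds its value at $(0,p/\psi_1,\psi_1)$ whenever $(h,\tau)\in\partial\mathcal N$. For large $n$, the term $(n-2)J_0(\theta)$ ensures the same whenever $|\theta|=\rho$. Therefore $J$ has an interior minimizer on this compact set.

Since $(\theta,h,\tau)$ depends continuously on $(\theta,\kappa,b)$, this is a local minimum of the tied problem. Its gain couples the modes $a$ and $\nu$, so it differs from $K^*$. ∎

**Example 2 (the population threshold).** *There is a scalar model with $f=1$ in which the untied strategy has a spurious local minimum with $J_0(\theta)\le4$ whenever $1\le n-1-r\le\sigma$.*

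Take $A=B=0$, $\bar A=1/2$ and $\bar B=Q=R=\bar Q=\bar R=W=1$. Then $\mathcal T=I$, $\theta^*=0$, and
$$J_0(\theta)=1+\theta^2,\qquad\bar J(\theta)=\frac{1+\theta^2}{1-(1/2+\theta)^2}.$$
Let $\mu=n-1-r$, and let $\theta_0$ minimize $\sigma^2\bar J+\mu J_0$ over $(-3/2,1/2)$. Since $\bar J'(0)\ne0$, we have $\theta_0\ne0$. Consider the point with $\theta=\theta_0$, a full-rank $\beta$ orthogonal to $a$, and the optimal $\Gamma$.

For nearby $(\theta,\beta)$, the range of $\beta$ is spanned by a vector $\nu+ta$ and $r-1$ further local modes orthogonal to $\nu$. Writing the signal of the first channel as $\xi^*+t\xi$ gives
$$\min_\Gamma J=\sigma^2\bar J(\theta)+\mu J_0(\theta)+r+t^2\min_\xi\big(2\langle g^a,\xi\rangle+\|\xi\|^2+\|z_a[\xi^*+t\xi]\|_c^2\big),$$
where $g^a$ and $z_a$ are evaluated at $t=0$. The inner minimum is continuous in $(\theta,t)$ and equals $\Lambda-\|g^a\|^2$ at $t=0$.

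At $\theta_0$, the process $\xi^*$ is white with variance $\theta_0^2$, so $\Lambda=(1+\bar P)\theta_0^2\ge2\theta_0^2$. Also, $g^a$ is a multiple of $x^a$, and stationarity in $\theta$ gives $\langle g^a,x^a\rangle=-\mu\theta_0$. Hence
$$\|g^a\|^2=\frac{\mu^2\theta_0^2}{\|x^a\|^2}\le\frac{\mu^2\theta_0^2}{\sigma^2}\le\theta_0^2.$$
The coefficient of $t^2$ is therefore positive, and the point is a local minimum. It is spurious by Remark 1, because $\theta_0\ne\theta^*$. ∎

Thus the threshold in Theorem 1 is optimal up to the value of $N(c)$. The example also shows that adding channels can do harm. For $\sigma=1$ and large $n$, the region $J_0\le4$ contains no spurious local minimum when $r=1$, but contains one when $r=n-2$.

## VI. Implementation

The untied strategy keeps the per-agent storage and the broadcast size independent of $n$.

- **Acting.** Agent $i$ stores $\theta$ and $r(1+md)$ private weights. It contributes $\gamma^{j,i}x^i_t$ to channel $j$ and receives the $rm$ numbers $y_t$.
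- **Learning.** The gradients of its private weights are $\nabla_{\beta^{i,j}}J=2\langle g^i,y^j\rangle$ and $\nabla_{\gamma^{j,i}}J=2\mathbb E[(\sum_l\beta^{l,j}g^l_t)(x^i_t)^\top]$. Given the signals $g^i$ from a policy evaluation step, these require only $r$ further aggregates. The update of $\theta$ uses the average of $2\mathbb E[g^i_t(x^i_t)^\top]$ over the agents.
- **Recovering the influence factors.** With $r=f$ and active features, orthonormalizing the limit $\beta$ and multiplying by $\sqrt n$ gives $\alpha$ up to a rotation. The strategy can then be rewritten in the deep-state form (2).

## VII. Conclusions

Policy gradient does not need to be given the influence factors of a large linear quadratic deep structured team. With untied weights and one channel per feature, it finds the optimal strategy from almost every initial point below a prescribed cost level. From a pretrained local gain, it does so in logarithmically many iterations. Tied weights can create spurious local minima, and so can a number of channels close to the number of agents.

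The results concern exact gradients, one sub-population and the risk-neutral cost, and their constants are not explicit. The sample complexity of a rollout-based version and the risk-sensitive case are not treated here.
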